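# Accuracy versus conditioning for smooth penalty functions that use only constraint values

Claude

*Autonomous unpublished manuscript*

**ABSTRACT:** The quadratic penalty function reaches accuracy $\delta$ at the price of a condition number of order $1/\delta$. We determine how far this can be improved by adding variables and by evaluating the constraints at several points. We consider $C^2$ penalty functions, with any number of variables, that use constraint values at $q$ adaptively chosen points and have a nondegenerate minimizer depending continuously on the problem. On a class of well-conditioned quadratic programs with $m\geqslant2q+1$ equality constraints and at least $m+2q+2$ variables, the best condition number for relative error $\delta<1$ lies between $0.3\,\delta^{-1/q}$ and $65\,\delta^{-1/q}$. The same order holds for absolute error in high dimension, under a bound on the sensitivity of the computed solution. If the objective and constraints are evaluated only at the point returned, absolute error $\delta$ forces a condition number of at least $1/\delta-16$ on planar problems with one constraint, where the quadratic penalty function has $1/\delta$. The upper bound comes from a new penalty function. It attains the same order locally on every $C^2$ nonlinear program satisfying linear independence, strict complementarity and second-order sufficiency.

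**MSC2010:** 90C30, 65K05, 90C60

## INTRODUCTION

The subject of this paper is the conversion of the nonlinear program

$$\begin{cases}\min & f(x)\\ \text{s.t.} & F_j(x)=0,\quad j\in E,\\ & g_\ell(x)\leqslant0,\quad \ell\in I,\end{cases}\tag{P}$$

into a single unconstrained minimization. The data are $C^2$ functions on $\mathbb R^n$, and $E$ and $I$ are finite. For equality constraints, the classical choices are

$$f(x)+\sigma\|F(x)\|_1,\tag{1}$$
$$f(x)+\tfrac\sigma2\|F(x)\|^2,\tag{2}$$
$$f(x)+\lambda(x)^TF(x)+\tfrac\sigma2\|F(x)\|^2.\tag{3}$$

Function (1) is exact but nonsmooth. Courant's function$^1$ (2) is smooth, but its error is of order $1/\sigma$ and the condition number of its Hessian is of order $\sigma$, as analysed by Murray$^2$. Fletcher's function$^3$ (3) is smooth and exact, but its multiplier estimate $\lambda(x)$ needs the Jacobian of $F$.

Huyer and Neumaier$^4$ proposed to avoid these drawbacks with one added variable $\varepsilon$. Ma$^5$ developed a function of this kind for (P). His aims were smoothness, exactness and freedom from ill-conditioning, using function values only and for any number of constraints. These functions are singular at $\varepsilon=0$, where their minimizers lie. Dolgopolik$^{6,7}$ proved that the Huyer–Neumaier function is exact precisely when the standard nonsmooth one is. He also showed that exactness of $f(x)+\sigma\varphi(x,\varepsilon)$ generally requires a nonsmooth $\varphi$, as Bertsekas$^8$ had shown without an added variable. These results concern exactness for particular forms of penalty function. They leave open whether some other smooth function of the constraint values could be both very accurate and well conditioned.

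We answer this question for penalty functions whose minimizer is nondegenerate and depends continuously on the problem. When there are enough constraints and variables, the best condition number for relative error $\delta$ is

$$\kappa\asymp\delta^{-1/q},$$

where $q$ is the number of points at which the constraints are evaluated to obtain one penalty value (Corollary 1). The constants are absolute, and the number of added variables plays no role. The lower bound allows nonlinear changes of variables, adaptive evaluation points, smooth post-processing and complete knowledge of the objective. Theorem 3 extends it to absolute error under a sensitivity bound. Theorem 4 needs no such bound when all the data are evaluated only at the point returned, as in Refs. 4 and 5. It shows that (2) is then optimal up to an additive constant.

Errors of order $\sigma^{-q}$ are classically obtained from $q$ separate minimizations, by extrapolation$^9$ or by the method of multipliers$^{10}$. Our penalty function merges $q$ multiplier steps into one minimization, in the spirit of the weighted energy-dissipation principle for gradient flows$^{11}$. The main contribution is the lower bound, for which we know of no precedent covering general penalty functions. The use of Chebyshev polynomials in its last step is familiar from the complexity theory of linear equations$^{12}$. The proof of Theorem 4 is modelled on Grötzsch's length–area method$^{13}$.

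## A SMOOTH PENALTY FUNCTION WITH ACCUMULATED CONSTRAINT VIOLATION

Write $G=(F,g)$, $\Lambda=\mathbb R^E\times\mathbb R^I_+$ and $\mathcal L(x,\lambda)=f(x)+\lambda^TG(x)$. Fix $q\geqslant1$ and $\gamma\in(0,1]$, and put $\lambda_0=0$. For $x_1,\dots,x_q\in\mathbb R^n$ define

$$f_\sigma(x_1,\dots,x_q)=\max_{\lambda_1,\dots,\lambda_q\in\Lambda}\ \sum_{i=1}^q\gamma^i\Big[\mathcal L(x_i,\lambda_i)-\frac{\|\lambda_i-\lambda_{i-1}\|^2}{2\sigma}\Big].\tag{4}$$

The approximate solution is the last copy $x_q$. The maximization is strongly concave and splits into one tridiagonal problem of size $q$ for each constraint. Hence $f_\sigma$ is continuously differentiable, with $\nabla_{x_i}f_\sigma=\gamma^i\nabla_x\mathcal L(x_i,\lambda_i)$ at the maximizer. It is convex if (P) is convex. For equality constraints, maximizing over the differences $\lambda_i-\lambda_{i-1}$ gives

$$f_\sigma=\sum_{k=1}^q\gamma^k\Big[f(x_k)+\frac\sigma2\Big\|\sum_{i=k}^q\gamma^{i-k}F(x_i)\Big\|^2\Big].\tag{5}$$

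Thus it is the partial sums of the violations that are penalized.

**Theorem 1** *Let $(x^*,\lambda^*)$ be a KKT pair of (P) with linearly independent active gradients, strict complementarity and the second-order sufficient condition. There is a constant $C$, independent of $q$ and $\gamma$, such that for $\sigma\geqslant C$ the function $f_\sigma$ has a local minimizer with*

$$\|x_i-x^*\|\leqslant(C/\sigma)^i\|\lambda^*\|,\qquad i=1,\dots,q.$$

*Near this point $f_\sigma$ is $C^2$. Its Hessian there, in the variables $z_i=\gamma^{i/2}x_i$, is positive definite with condition number at most $C\sigma\tau^2$, where $\tau=\sum_{j=0}^{q-1}\gamma^{j/2}$.*

*Proof*: Let $G_A$ consist of the equalities and the active inequalities, and set the other multipliers to zero. By the implicit function theorem, the system $\nabla_x\mathcal L=0$, $G_A(x)=u$ has a solution $x(u),\lambda(u)$ for $\|u\|\leqslant r$. It passes through $(x^*,\lambda^*)$, and both maps have some Lipschitz constant $L$.

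We take $r$ so small that, along this solution, the inactive constraints are negative, the active inequality multipliers are positive, and

$$\nabla^2_{xx}\mathcal L+\sigma_0\,DG_A^TDG_A\succeq\mu\,\mathrm{Id}\tag{6}$$

for some fixed $\sigma_0,\mu>0$. Inequality (6) follows from second-order sufficiency and continuity.

With $\lambda_i=\lambda(u_i)$ for $1\leqslant i\leqslant q$ and $\lambda_{q+1}=\lambda_q$, consider the equations

$$u_i=\sigma^{-1}\big[(\lambda_i-\lambda_{i-1})-\gamma(\lambda_{i+1}-\lambda_i)\big].\tag{7}$$

The coefficients in brackets sum to zero, and their absolute values sum to at most 4. Suppose $\sigma>4L$ and $\sigma r\geqslant4(\|\lambda^*\|+Lr)$. Then the right side is a contraction of the set $\max_i\|u_i\|\leqslant r$ in the maximum norm. Take its fixed point and put $x_i=x(u_i)$.

By (7), the derivative of the maximand in (4) vanishes for each active multiplier. It is negative for each inactive one. Hence $(\lambda_i)$ is the maximizer and $\nabla f_\sigma=0$. The sign conditions are strict, so near this point $f_\sigma$ is given by (5) with $G_A$ in place of $F$.

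Put $m_i=\max_{i\leqslant j\leqslant q}\|\lambda_j-\lambda^*\|$. By (7), $\|u_j\|\leqslant4m_{i-1}/\sigma$ for $j\geqslant i\geqslant1$. Thus $m_i\leqslant(4L/\sigma)m_{i-1}$, which also forces $m_0=\|\lambda^*\|$. Therefore

$$\|x_i-x^*\|\leqslant L\|u_i\|\leqslant(4L/\sigma)^i\|\lambda^*\|.\tag{8}$$

In the variables $z_i$, the Hessian is the quadratic form

$$\sum_i v_i^T\nabla_{xx}^2\mathcal L(x_i,\lambda_i)v_i+\sigma\sum_k\Big\|\sum_{i\geqslant k}\gamma^{(i-k)/2}DG_A(x_i)v_i\Big\|^2.\tag{9}$$

The triangular matrix $(\gamma^{(i-k)/2})_{i\geqslant k}$ has norm at most $\tau$. Its inverse is bidiagonal and has norm at most 2. By (6), the form (9) is therefore at least $\mu\sum\|v_i\|^2$ when $\sigma\geqslant4\sigma_0$. It is at most a constant times $(1+\sigma\tau^2)\sum\|v_i\|^2$. □

**Remark 1** Let $0<\delta<1$. With $\gamma=1/4$ we have $\tau<2$, so error $\delta\|\lambda^*\|$ is reached with condition number $O(\delta^{-1/q})$. With $\gamma=1$ no variable is rescaled. A fixed $\sigma$ and $q=O(\log(1/\delta))$ then give condition number $O(\log^2(1/\delta))$ as $\delta\to0$.

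## LOWER BOUNDS FOR ANY NUMBER OF ADDED VARIABLES

Let $\mathcal T$ be the class of problems

$$\min\ \tfrac12\|x-p\|^2\quad\text{s.t.}\quad F(x)=Jx=0,$$

where $\|p\|\leqslant1$, $m<n$, and all $m$ singular values of $J\in\mathbb R^{m\times n}$ lie in $[1,2]$. The solution is $\Pi_Jp$, where $\Pi_J$ is the orthogonal projection onto $\ker J$.

**Definition 1** A *$q$-point scheme* has a variable $z$ of any finite dimension. It computes

$$x_i=X_i(z,p,c_1,\dots,c_{i-1}),\qquad c_i=F(x_i),\qquad i=1,\dots,q,$$

and then a penalty value and an approximate solution,

$$P=\Phi(z,p,c_1,\dots,c_q),\qquad Y=\Psi(z,p,c_1,\dots,c_q).$$

The maps $X_i,\Phi,\Psi$ are $C^2$ on open sets and do not depend on $J$.

Since the maps may depend on $p$, any smooth use of $f$ and its derivatives is allowed. We make two assumptions.

**(A₁)** For each problem in the class, a stationary point $z$ of $P$ is selected, and it depends continuously on the problem.

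**(A₂)** At the selected point, $\nabla_z^2P$ is positive definite with condition number at most $\kappa$.

Assumption (A₁) holds, for example, if $P$ is defined everywhere and has a unique global minimizer that stays in a bounded set. Some condition of this kind is needed. Otherwise the domain could consist of many pieces, each preconditioned for a small set of matrices $J$, and choosing the piece would do all the work.

By the implicit function theorem, the selected point is a $C^1$ function of the problem. At that point we write

$$\Gamma(J,p)=Y-\Pi_Jp,\qquad R(J,p)=\partial_p\Gamma(J,p)$$

for the error and its derivative.

**Lemma 1** *Assume (A₁) and (A₂). Suppose a fixed $z$ is stationary for every problem on a continuous path in the class, and is selected for one of them. Then it is selected for all of them.*

*Proof*: The set of path parameters for which $z$ is selected is closed by continuity. It is also open, because a nondegenerate stationary point continues uniquely to nearby problems. □

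Fix a problem $(J,p)$ and its selected point $z$, with evaluation points $x_i$ and values $c_i$. If the scheme is given the answers $c_i=Jx_i+y_i$ instead, its penalty value becomes a function of $(z,p,y_1,\dots,y_q)$. Let $\pi_i\in\mathbb R^m$ be the gradient of this function in $y_i$ at $y=0$. Also put

$$t_j=\Big(\tfrac52-\tfrac32\cos\tfrac{j\pi}q\Big)^{1/2}\in[1,2],\qquad j=0,\dots,q.$$

The next lemma is the main step. We change one constraint in a way that the scheme cannot see at $z$, and follow the determinant of the Hessian.

**Lemma 2** *Assume (A₁) and (A₂). Let $b$ be a unit vector with $JJ^Tb=b$ that is orthogonal to all $c_i$ and $\pi_i$. Put $J_h=(\mathrm{Id}-bb^T)J+bh^T$ for $h\in\mathbb R^n$. There is a subspace $\mathcal W$ of codimension at most $2q$ in $\ker J$ such that, for all orthonormal $e_1,e_2\in\mathcal W$,*

$$\max_{a\in\{1,2\}}\ \max_{t\in\{\pm t_0,\dots,\pm t_q\}}\big|e_1^TR(J_{te_a},p)e_1\big|\geqslant\frac{\kappa^{-q}}{3^q+3^{-q}}.$$

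*Proof*: *Step 1: problems with the same minimizer.* Let

$$\mathcal U=\ker J_0\cap\{x_1,\dots,x_q\}^\perp,\qquad r=J^Tb.$$

Then $\|r\|=1$, $J_0r=0$ and $r^Tx_i=b^Tc_i=0$. Thus $r\in\mathcal U$ and $J=J_r$. We shall choose $\mathcal W\subseteq\mathcal U$, so we may assume $\dim\mathcal U\geqslant2$. For $h\in\ker J_0$,

$$J_hJ_h^T=JJ^T+(\|h\|^2-1)bb^T,$$

so $(J_h,p)\in\mathcal T$ when $1\leqslant\|h\|\leqslant2$.

For $u\in\mathbb R^q$, run the scheme with the answers $c_i=J_0x_i+u_ib$. Denote the results by $\tilde x_i,\tilde P,\tilde Y$. They are $C^2$ functions of $(z,p,u)$ near the base point $(z,p,0)$, where this run agrees with the original one.

This is the run for $J$ with $y_i=(u_i-r^T\tilde x_i)b$. Since $b\perp\pi_i$, the chain rule gives

$$\tilde P_z=0,\qquad\tilde P_u=0\tag{10}$$

at the base point.

For $h\in\mathcal U$, the run for $J_h$ is obtained by solving

$$u_i=h^T\tilde x_i(z,p,u_1,\dots,u_{i-1}),\qquad i=1,\dots,q.\tag{11}$$

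At the base point the solution is $u=0$. By (10), $z$ is stationary for every such $J_h$. The annulus $\{h\in\mathcal U:1\leqslant\|h\|\leqslant2\}$ is connected and contains $r$. By Lemma 1, $z$ is selected throughout it.

By (10) again, the second differential of the penalty function for $J_h$ in $(z,p)$ is the form $\nabla^2\tilde P$ restricted to the linearization of (11). Let $H_h$ be its $zz$ block. This is defined for all $h\in\mathcal U$, including $h=0$.

*Step 2: a determinant bound.* Let $D_i=\partial_z\tilde x_i$ at the base point. If $h^TD_iv=0$ for all $i$, the linearization of (11) with $dz=v$ and $dp=0$ gives $du=0$. Hence

$$v^TH_hv=v^TH_0v\quad\text{whenever }h^TD_iv=0\text{ for all }i.\tag{12}$$

Let $v_0$ be a unit eigenvector for the least eigenvalue $\mu$ of $H_0$, and define

$$\mathcal W=\ker J\cap\{x_1,\dots,x_q,D_1v_0,\dots,D_qv_0\}^\perp.$$

Take $h\in\mathcal W$ with $1\leqslant\|h\|\leqslant2$. By (12), $v_0^TH_hv_0=\mu$. Assumption (A₂) then gives $\mu>0$ and

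$$0\prec H_h\preceq\kappa\mu\,\mathrm{Id}\preceq\kappa H_0.$$

By (12), the forms $H_h$ and $H_0$ agree on a subspace of codimension at most $q$. So at most $q$ eigenvalues of $H_0^{-1}H_h$ exceed 1, and

$$0<\det H_h/\det H_0\leqslant\kappa^q.\tag{13}$$

*Step 3: a degree bound.* Let $h=te_a$. Linearizing (11) with $dp=e_1$ gives

$$du=t(B\,dz+S\,du+\beta).$$

Here $B,S,\beta$ do not depend on $t$, and $S$ is a strictly lower triangular $q\times q$ matrix.

When $H_{te_a}$ is nonsingular, let $dz$ be the derivative of the stationary point in the direction $dp=e_1$. It makes the form $\nabla^2\tilde P$ stationary subject to the last equation. With a multiplier $\eta\in\mathbb R^q$, this reads

$$\begin{pmatrix}\tilde P_{zz}&\tilde P_{zu}&-tB^T\\ \tilde P_{uz}&\tilde P_{uu}&(\mathrm{Id}-tS)^T\\ -tB&\mathrm{Id}-tS&0\end{pmatrix}\begin{pmatrix}dz\\du\\\eta\end{pmatrix}=\begin{pmatrix}-\tilde P_{zp}e_1\\-\tilde P_{up}e_1\\t\beta\end{pmatrix}.\tag{14}$$

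Call the matrix $K(t)$ and the right side $k(t)$. The substitution $du'=(\mathrm{Id}-tS)du-tB\,dz$ has determinant 1. It shows that $\det K(t)=(-1)^q\det H_{te_a}$.

The response $\rho_a(t)=e_1^TdY$ equals $\alpha+l^TK(t)^{-1}k(t)$. Here $\alpha$ and $l$ come from the differential of $\tilde Y$ and depend on neither $t$ nor $a$. Hence

$$\rho_a(t)\det K(t)=\det\begin{pmatrix}K(t)&-k(t)\\ l^T&\alpha\end{pmatrix}.$$

In both determinants, $t$ occurs affinely and only in $q$ rows and $q$ columns. Put $d_a(t)=\det H_{te_a}/\det H_0$. Then $d_a$ and $d_a\rho_a$ are polynomials of degree at most $2q$. Moreover $d_a(0)=1$, and $\rho_1(0)=\rho_2(0)$ because (14) does not depend on $a$ at $t=0$.

*Step 4: extrapolation to $t=0$.* The polynomial

$$N=d_1\rho_1-d_2(\rho_2-1)$$

has degree at most $2q$, and $N(0)=1$.

For $1\leqslant|t|\leqslant2$, the vector $e_1$ lies in the row space of $J_{te_1}$ and in the kernel of $J_{te_2}$. Thus $\rho_1(t)$ and $\rho_2(t)-1$ are the numbers $e_1^TR(J_{te_a},p)e_1$ for $a=1$ and $a=2$. If $\omega$ is the maximum in the statement, (13) gives $|N(\pm t_j)|\leqslant2\kappa^q\omega$.

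The even part of $N$ is a polynomial of degree at most $q$ in $t^2$. Interpolate it at the points $t_j^2$, which are the extreme points of the Chebyshev polynomial $T_q$ transferred to $[1,4]$. The Lagrange coefficients at 0 alternate in sign, so their absolute values sum to $T_q(5/3)=(3^q+3^{-q})/2$. Hence $1\leqslant(3^q+3^{-q})\kappa^q\omega$. □

**Theorem 2** *Let $m\geqslant2q+1$ and $n\geqslant m+2q+2$. Suppose a $q$-point scheme satisfies (A₁) and (A₂) on $\mathcal T$ and has relative error $\delta$, that is, $\|\Gamma(J,p)\|\leqslant\delta\|p\|$ on $\mathcal T$. Then*

$$\delta\,\kappa^q\geqslant\frac1{3^q+3^{-q}}.$$

*In particular, no such scheme is exact.*

*Proof*: The error bound gives $\|R(J,0)\|\leqslant\delta$ for every admissible $J$. Apply Lemma 2 at $p=0$ and $J=(\mathrm{Id}\ \ 0)$. A suitable $b$ exists because $m>2q$, and $\dim\mathcal W\geqslant n-m-2q\geqslant2$. □

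**Corollary 1** *Let $m\geqslant2q+1$, $n\geqslant m+2q+2$ and $0<\delta<1$. Let $\kappa_q(\delta)$ be the infimum of $\kappa$ over all $q$-point schemes that satisfy (A₁) and (A₂) and have relative error $\delta$ on $\mathcal T$. Then*

$$0.3\,\delta^{-1/q}\leqslant\kappa_q(\delta)\leqslant65\,\delta^{-1/q}.$$

*Proof*: The lower bound follows from Theorem 2 and $3^q+3^{-q}\leqslant(10/3)^q$.

For the upper bound, use (5) in the variables $z_i$, with $\gamma=1/4$ and $\sigma=4\delta^{-1/q}$. On $\mathcal T$ we have $\lambda(u)=(JJ^T)^{-1}(Jp-u)$ and $x(u)=p-J^T\lambda(u)$ for all $u$. So we may take $L=1$, and $\|\lambda^*\|\leqslant\|p\|$. By (8) the relative error is at most $\delta$. By (9) the Hessian lies between $\mathrm{Id}$ and $(1+16\sigma)\mathrm{Id}$. The function is a strongly convex quadratic, so (A₁) holds. □

Theorem 2 uses the accuracy near $p=0$. We next show that the same order holds for absolute error, provided the sensitivity of the solution does not grow too fast with the number of constraints.

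**Theorem 3** *Fix $q,\kappa,\delta$. Suppose that for arbitrarily large $k$, with $m=(q+1)k$ and $n=(q+2)k$, some $q$-point scheme satisfies (A₁), (A₂) and $\|\Gamma\|\leqslant\delta$ on $\mathcal T$. Suppose also that, in operator norms, $R$ is bounded by $M_k$ and is $M_k$-Lipschitz in $(J,p)$, where $M_k=o(\sqrt k)$. Then*

$$\delta\,\kappa^q\geqslant\frac1{\sqrt{q+2}\,(3^q+3^{-q})},\qquad\text{and hence}\qquad\kappa\geqslant\tfrac16\delta^{-1/q}.$$

*Proof*: We use the Poincaré inequality$^{14}$: an $M$-Lipschitz function on the unit sphere of $\mathbb R^d$ has variance at most $M^2/(d-1)$. On the unit ball of $\mathbb R^n$ the bound is $M^2/(n+1)$, since the uniform measure there is a projection of that on the sphere of $\mathbb R^{n+2}$.

Let $J$ have each singular value $t_j$ with multiplicity $k$, and let its left and right singular frames be independent and uniformly random. Note that $t_0=1$. Given $J$, choose independently and uniformly a unit vector $b$ with $JJ^Tb=b$, an orthonormal pair $e_1,e_2\in\ker J$, and a point $p$ of the unit ball.

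Fix $a\in\{1,2\}$ and a node $t=\pm t_j$, and put $J'=J_{te_a}$. The law of $(J',e_1)$ is invariant under orthogonal changes of basis in $\mathbb R^m$ and $\mathbb R^n$. Hence, given $J'$, the vector $e_1$ is independent of $p$ and uniform on the unit sphere of a subspace $\mathcal V$. This subspace is the right singular subspace of $|t|$ if $a=1$, and $\ker J'$ if $a=2$. Its dimension $d$ is at least $k$.

Let $\Pi$ be the projection onto $\mathcal V$. By the divergence theorem, the conditional mean of $e_1^TR(J',p)e_1$ is

$$\frac1d\,\underset{\|p\|\leqslant1}{\operatorname{mean}}\ \operatorname{tr}(\Pi R)=\frac nd\,\underset{\|p\|=1}{\operatorname{mean}}\ \Gamma^T\Pi p.$$

Its absolute value is at most $(n/d)\delta\sqrt{d/n}\leqslant\delta\sqrt{q+2}$. The conditional variance is at most $M_k^2/(n+1)+4M_k^2/(k-1)$, which tends to zero. So for each $\epsilon>0$, with probability tending to 1,

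$$|e_1^TR(J_{te_a},p)e_1|\leqslant\delta\sqrt{q+2}+\epsilon\quad\text{for both }a\text{ and all nodes }t.\tag{15}$$

It remains to meet the orthogonality conditions of Lemma 2. By Markov's inequality, a uniform unit vector in dimension $k$ lies within $\sqrt{8q/k}$ of a given subspace of codimension at most $2q$ with probability at least $3/4$.

The vectors $c_i,\pi_i$ depend only on $(J,p)$. For large $k$ we can therefore fix $(J,p,b)$ with two properties: (15) has conditional probability above $1/2$, and $b$ is within $O(k^{-1/2})$ of a vector $\tilde b$ allowed in Lemma 2. Let $\mathcal W$ be the subspace belonging to $\tilde b$. We can then fix $e_1,e_2$ that satisfy (15) and lie within $O(k^{-1/2})$ of an orthonormal pair in $\mathcal W$.

Passing to these nearby vectors changes the left side of (15) by $O(M_kk^{-1/2})=o(1)$. Apply Lemma 2, and let $k\to\infty$ and then $\epsilon\to0$. The last assertion follows from $(q+2)^{1/(2q)}\leqslant\sqrt3$. □

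**Remark 2** The scheme used in Corollary 1 satisfies the hypothesis of Theorem 3 with $M_k$ independent of $k$. Indeed, its output is linear in $p$, and its Hessian is quadratic in $J$ and at least $\mathrm{Id}$. So the order in Theorem 3 is also sharp. We do not know whether the hypothesis on $M_k$ can be dropped in general.

**Remark 3** The lower bounds do not cover degenerate minimizers, or minimizers at which the penalty function is singular. They concern the Hessian of $P$, and do not prevent a solver from preconditioning with the Jacobian. Function (3) shows that the restriction to constraint values is essential.

## OPTIMALITY OF THE QUADRATIC PENALTY FUNCTION

We now consider penalty functions that evaluate all the data only at the point returned:

$$P(z)=\Phi\big(f(x),F(x),z\big),\qquad x=X(z),\tag{16}$$

where $\Phi$ and $X$ are $C^2$ on open sets. This includes every variant of the functions in Refs. 4 and 5 whose formula is $C^2$ at its minimizers.

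Fix $\bar\lambda\in\mathbb R$. Let $\mathcal S$ be the class of problems in $\mathbb R^2$ with the single constraint $F=0$, where

$$F(x)=a^T(x-y),\qquad f(x)=t+\tfrac12\|x-y\|^2-\lambda F(x),$$

and $\|a\|=1$, $t\in\mathbb R$, $\|y\|_\infty\leqslant1$, $|\lambda-\bar\lambda|\leqslant1$. The solution is $y$ and the multiplier is $\lambda$. If $\bar\lambda\geqslant1$, the same is true for the constraint $F\leqslant0$, so inequalities are covered as well.

The function $f+\bar\lambda F+\frac\sigma2F^2$ has worst error $\delta=1/(1+\sigma)$ on $\mathcal S$, and its condition number is exactly $1/\delta$.

**Theorem 4** *Suppose (16) satisfies (A₁) and (A₂) on $\mathcal S$, and $\|X(z)-y\|\leqslant\delta$ at every selected point, where $\delta>0$. Then $\kappa\geqslant1/\delta-16$.*

*Proof*: We may assume $\delta<1/17$. Let $Q_j$ be the cube of pairs $(y,\lambda)$ with centre $(0,\bar\lambda)$ and half-side $1-j\delta$. Let $\mathcal S_j$ be the corresponding subclass. In this proof, $x_1,x_2$ are the coordinates of $x$, and $e_1,e_2$ is the standard basis. With $w=\Phi_f$, stationarity reads

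$$DX^T\big(w\nabla f(x)+\Phi_Fa\big)+\Phi_z=0.\tag{17}$$

*Step 1: rotating the constraint.* First, $w\neq0$ on $\mathcal S_4$. If $w=0$, slide $y$ by $3\delta$ along the line $F=0$, adjusting $t$ to keep $f(x)$ fixed. Then $z$ stays stationary, and it stays selected by Lemma 1. This contradicts the error bound.

On $\mathcal S_4$ define

$$c=F(x),\qquad\nu=\Phi_F/w,\qquad\xi=\nabla f(x)+\nu a.$$

Then

$$\lambda=c+\nu-a^T\xi,\qquad y=x-\xi+(a^T\xi-c)a.\tag{18}$$

Keep $(x,c,\nu,\xi)$ fixed and turn $a$. Define $y,\lambda$ by (18), and choose $t$ to keep $f(x)$ fixed. We call the resulting problems *rotations* of the original one. For each of them, $z$ satisfies (17) and $P(z)$ is unchanged.

While the rotation stays in $\mathcal S$, Lemma 1 gives

$$c^2+(\xi^Ta^\perp)^2=\|x-y\|^2\leqslant\delta^2,$$

where $a^\perp$ is a unit vector orthogonal to $a$. The derivative of $\lambda$ with respect to the angle is $\pm\xi^Ta^\perp$. So during a half turn in either direction, $\lambda$ moves by at most $\pi\delta$ and $y$ by at most $2\delta$. The boundary of $Q_0$ is never reached, and the inequality holds for all $a$. Consequently

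$$|c|\leqslant\delta,\qquad\|\xi\|\leqslant\delta,\qquad|\nu-\lambda|\leqslant2\delta.\tag{19}$$

In particular, rotations of problems in $\mathcal S_6$ lie in $\mathcal S_4$.

*Step 2: fixing a level.* Let $V$ be the value of $P$ at the selected point. Then $dV=w(df+\nu\,dF)$, where $df,dF$ are the variations of the data at fixed $x$. Thus $\partial V/\partial t=w$. On $\mathcal S_4$, the other partial derivatives are bounded by a constant times $|w|$.

Since $w$ has one sign on $\mathcal S_4$, a level of $V$ can be followed uniquely along any path in $(a,y,\lambda)$, and $t$ cannot escape to infinity. Each nonempty level set in $\mathcal S_4$ is therefore the graph of a $C^1$ function $t(a,y,\lambda)$, defined for all $a$ and all $(y,\lambda)\in Q_4$. From now on we use only problems on one such level. Rotations preserve it.

For fixed $F$, these problems are parametrized by the unconstrained minimizer $p=y+\lambda a$, which ranges over a convex set. Along them $df=dF=0$. Differentiating (17) gives $H\,dz=wDX^Tdp$, where $H=\nabla^2P$. Hence

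$$dx=M\,dp,\qquad M=w\,DX\,H^{-1}DX^T.\tag{20}$$

Sliding $y$ by $3\delta$ gives $\Delta x^T\Delta p>0$ by the error bound. So $w>0$ and $M\succeq0$.

*Step 3: a pointwise inequality.* Fix $a=e_1$. Regard $x,c,\nu$ and $u=x-\xi$ as $C^1$ functions of $(y,\lambda)\in Q_6$. Let $U$ be the open set of interior points at which $DX$ has rank 2.

On $U$, the functions $(x,c)$ are local coordinates. Indeed, (20) produces every $dx$ with $c-a^Tx$ fixed, and $c-a^Tx=-a^Ty$ can also be varied. In these coordinates put $A_i=\partial u_i/\partial x_i$ and $\nu_c=\partial\nu/\partial c$.

Let $K(a')$ be the inverse of the matrix $M$ for the rotation with normal $a'$. That rotation has $p=u+\nu a'$. Its constraint stays fixed when $dx=v$ and $dc=a'^Tv$. By (20),

$$v^TK(a')v=v^Tdu+(a'^Tv)\,d\nu.$$

It follows that

$$K(\pm e_2)_{11}=A_1,\qquad\tfrac12\big[K(e_1)_{11}+K(-e_1)_{11}\big]=A_1+\nu_c,$$

and likewise with the indices exchanged. In particular, $A_i>0$ and $A_i+\nu_c>0$.

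The matrix $W=(w\,DX\,DX^T)^{-1}$ is the same for all rotations. Each $K(a')$ lies between $\lambda_{\min}(H)W$ and $\lambda_{\max}(H)W$, where $H$ is the Hessian for that rotation. With $\rho=W_{11}/W_{22}$, assumption (A₂) gives

$$A_1+\nu_c\leqslant\kappa\rho A_2,\qquad A_2+\nu_c\leqslant\kappa\rho^{-1}A_1.$$

If $\nu_c\geqslant0$, multiply these inequalities. If $\nu_c<0$, use $|\nu_c|<\min(A_1,A_2)$. In both cases

$$|\nu_c|\leqslant\kappa\sqrt{A_1A_2}\leqslant\tfrac\kappa2(A_1+A_2).\tag{21}$$

*Step 4: comparing volumes.* Consider three maps on $Q_6$:

$$\phi_0=(x_1,x_2,\nu),\qquad\phi_1=(u_1,x_2,c),\qquad\phi_2=(x_1,u_2,c).$$

By (21), on $U$ we have

$$|\det D\phi_0|\leqslant\tfrac\kappa2\big(|\det D\phi_1|+|\det D\phi_2|\big).$$

At interior points outside $U$, the differential $dx$ has rank less than 2, so $\det D\phi_0=0$.

The map $\phi_1$ is injective on $U$. To see this, take two points with the same image and rotate both to the normal $e_2$. The rotated problems have the same constraint, and $\Delta x^T\Delta p=\Delta x_1\Delta u_1=0$. By (20), this number is the integral of $\Delta p^TM\Delta p$ along the segment joining them. Since $M\succeq0$ on the segment and $M\succ0$ at its ends, $\Delta p=0$. The rotated problems thus coincide, and by (18) so do the original ones. The same argument with $e_1$ applies to $\phi_2$.

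By (19), the images of $\phi_1$ and $\phi_2$ each have volume at most $8\delta(1-4\delta)^2$. The map $\phi_0$ moves each coordinate by at most $2\delta$, so its image contains $Q_8$ by Brouwer's theorem. Integrating the inequality between the Jacobians gives

$$8(1-8\delta)^3\leqslant8\kappa\delta(1-4\delta)^2.$$

By Bernoulli's inequality, $\kappa\delta\geqslant1-16\delta$. □

## NUMERICAL EXAMPLE

**Example 1** We apply (5) to the class $\mathcal S$ with $\bar\lambda=0$, using $\gamma=1$ and $\sigma=8$. All quantities have closed forms.

Here $\lambda(u)=\lambda-u$, so (7) becomes $u_{i-1}=10u_i-u_{i+1}$, with $u_0=\lambda$ and $u_{q+1}=u_q$. The worst error of $x_q$ is $1/s_q$, where

$$s_0=1,\qquad s_1=9,\qquad s_{j+1}=10s_j-s_{j-1}.$$

The Hessian is the identity in the tangential directions and $\mathrm{Id}+8(\min(i,j))_{i,j}$ in the normal ones. Its condition number is $1+2/\sin^2\frac{\pi}{4q+2}$. Table 1 compares this with the bound that Theorem 4 imposes on functions (16) of the same accuracy.

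**Table 1** Accuracy and conditioning in Example 1.

| $q$ | Worst error | Condition number of (5) | Lower bound for (16) |
|---|---|---|---|
| 2 | 1/89 | 21.9 | 73 |
| 4 | 1/8721 | 67.3 | 8705 |
| 8 | 1/83 739 041 | 235.9 | 83 739 025 |
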